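# Byzantine Gradient Descent without Secret Randomness: A Fourth-Root Law for Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed learning in the model of Chen, Su and Xu. There are $N$ samples on $m$ machines, up to $q$ machines lie in each round, and the attacker knows everything, including the server's random bits. Their geometric median of means takes nearly linear time and has error $\sqrt{dq/N}$ in dimension $d$. Later aggregation rules reach optimal rates, but they either take superlinear time or need random bits that the attacker cannot see. We ask how accurate a nearly linear-time server can be if it has no secrets.

We give a deterministic rule that takes $O(md+qd\log^3q)$ time per round, tolerates any fixed fraction of faults below one half, and has error
$$O\big(\sqrt{d/N}+(d\log q)^{1/4}\sqrt{q/N}\big).$$
This is the fault-free minimax rate whenever $q^2\log q\le d$. The fourth root is necessary for servers that work through linear combinations and inner products. With a small constant fraction of faults and $d\gg m$, we show that the best error attainable with $Q$ inner products is $\sqrt{d/N}+(md/Q)^{1/4}\sqrt{m/N}$, up to logarithmic factors.

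The main difficulty is that the attacker can hide its bias from any short list of test directions. Our rule instead uses the near-orthogonality of honest errors to locate contradictory pairs of reports.

## 1 Introduction

A server that aggregates gradients from untrusted machines should meet three requirements.

- **Security.** The guarantee should hold against a fully informed attacker. Chen, Su and Xu [CSX17] explicitly give the attacker the server's random bits.
- **Speed.** Aggregation should take little longer than reading the gradients.
- **Accuracy.** The error should be close to that of a fault-free system.

The method of [CSX17] addresses the first two, and later work has concentrated on the third. The fast rules with optimal error all use randomized spectral computations, whose analysis treats the random bits as independent of the input. Their guarantees therefore do not apply in the original model. This paper determines when all three requirements can be met, and what is lost otherwise.

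### 1.1 Learning Goals

Let $X_1,\dots,X_N$ be i.i.d. copies of $X$, and let $f(x,\theta)$ be a differentiable loss on a Euclidean ball $\Theta\subset\mathbb R^d$. We want to estimate the minimizer $\theta^*$ of $F(\theta)=\mathbb E f(X,\theta)$ in Euclidean norm. Without faults, the minimax error is of order $\sqrt{d/N}$.

### 1.2 System Model

Each of $m$ machines holds $N/m$ samples. In each round the server broadcasts a point $\theta$, and every honest machine returns the average gradient of its samples at $\theta$. Up to $q$ machines return arbitrary vectors, and the faulty set may change between rounds. The attacker is computationally unbounded and knows the data, the programs and all random bits.

A *vector operation* forms $ax+by$ or $\langle x,y\rangle$ from stored vectors $x,y$ and scalars $a,b$. It takes $O(d)$ arithmetic operations. Arithmetic is exact.

### 1.3 Existing Aggregation Rules

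For comparison, suppose that $q$ is a constant fraction of $m$ and that $m\le d$.

**Medians.** Geometric medians [CSX17] and coordinate-wise medians or trimmed means [YCRB18] take nearly linear time. Their error bound is of order $\sqrt{dm/N}$, which one honest machine could achieve alone.

**Exact spectral filters.** Filters [DKK+16, SX19, ZWP+23] bring the aggregation error down to about $\sqrt{d/N}$. Their deterministic implementations form a Gram or covariance matrix, which is not known to be possible in nearly linear time.

**Randomized spectral filters.** Sketching and the power method give similar accuracy in nearly linear time [CDG19, DHL19, DL22]. The attacker must not see the random bits.

### 1.4 Contributions

We give a deterministic nearly linear-time rule whose error in this setting is $\tilde O(\sqrt{d/N}+d^{1/4}\sqrt{m/N})$. To our knowledge, it is the first such rule to improve polynomially on medians under a constant fraction of faults. We analyze it inside gradient descent, under essentially the assumptions of [CSX17] (Theorem 2).

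We then determine the trade-off between vector operations and error, up to logarithmic factors (Theorems 3 and 4). In particular, the rate $\sqrt{d/N}$ costs $\tilde\Theta(m+m^3/d)$ vector operations when the random bits are known. With secret bits, $\tilde O(m)$ suffice. Secrecy therefore starts to matter at $m\approx\sqrt d$.

### 1.5 Outline

Section 2 describes the algorithm and Section 3 analyzes it. Section 4 gives matching bounds for Gaussian mean estimation. Sections 5 and 6 cover related work and open questions.

## 2 Algorithms and Summary of Convergence Results

### 2.1 Aggregation by Contradictory Pairs

The server splits the machines into $k$ equal batches and averages the reports within each batch. Call the averages $x_1,\dots,x_k$, and put $\ell=1+\log_2k$.

**Definition 1.** A set $H\subset[k]$ is *$(\mu,\sigma)$-regular* if the vectors $\xi_i=x_i-\mu$ satisfy
$$\sum_{i\in H}\langle\xi_i,z\rangle^2\le k\sigma^2\quad\text{for every unit vector }z,\tag{R1}$$
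$$\langle\xi_i,\xi_j\rangle\ge-\sigma^2\quad\text{for all }i,j\in H.\tag{R2}$$

Condition (R1) is the usual covariance bound. Condition (R2) reflects independence: standard Gaussian vectors have squared length about $d$, but mutual inner products of order $\sqrt d$.

The idea is as follows. Seen from a point at distance $D\gg\sigma$ from $\mu$, typical honest vectors have pairwise inner products of at least about $D^2$. If the mean of a pool of vectors is noticeably shorter than $D$, some pair violates this bound, and we discard both members. Otherwise, either the mean points toward $\mu$, or the vectors that extend far along it are mostly faulty.

We keep a pool $S\subset[k]$ of vectors $y_i$ in a balanced binary tree. Each node stores the number and the sum of the pool members below it. Building the tree takes $O(k)$ vector operations, and a deletion takes $O(\ell)$.

Given $z$, repeatedly moving to the nonempty child with the smaller average finds an $i\in S$ for which $\langle y_i,z\rangle$ is at most its average over $S$. We call this *bisection*. It takes $O(\ell)$ operations. The same tree finds extreme vectors at a cost proportional to the number found.

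**Lemma 1 (Peeling).** *Let $z$ be a unit vector with $\sum_{i\in S}(\langle y_i,z\rangle-\lambda)\ge\eta k>0$. A deterministic procedure finds a nonempty $P\subset S$, in $O(|P|\ell^2)$ vector operations, such that*
$$\langle y_i,z\rangle-\lambda\ge\frac\eta8\sqrt{k/|P|}\qquad\text{for all }i\in P.$$
*If the vectors $y_i-u$, $i\in H$, satisfy (R1) and $\langle u,z\rangle\le\lambda$, then $|P\cap H|\le64\sigma^2|P|/\eta^2$.*

The proof is in Appendix A. Fix $\gamma\in(0,1/4)$ and let $\beta=\gamma/10$.

**Algorithm 1: Direction$(y_1,\dots,y_k)$.** Set $S=[k]$ and $Z=0$. While $|S|\ge\beta k$, let $\bar y$ be the mean over $S$ and do one of the following.

1. If $\|\bar y\|^2<1-4\beta$, find by bisection an $i\in S$ with $\langle y_i,\bar y\rangle\le\|\bar y\|^2$. Then find a $j\in S$ with $\langle y_i,y_j\rangle\le\langle y_i,\bar y\rangle$. Delete $i$ and $j$, which may coincide.
2. Otherwise, apply Lemma 1 with $z=\bar y/\|\bar y\|$, $\lambda=1-5\beta$ and $\eta=\beta^2$. Delete $P$ and add $|P|z$ to $Z$.

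Return $Z/k$.

The *median distance* from a point to a list of $s$ vectors is the $\lceil s/2\rceil$-th smallest of the distances. The *champion* of a one-element list is that element. For a longer list, compute the champions of its two halves and keep the one with the smaller median distance to the whole list.

**Algorithm 2: Aggregation rule $\mathcal A(x_1,\dots,x_k)$.**

1. Let $\nu$ be the champion and let $D$ be twice its median distance. If $D=0$, return $\nu$.
2. Repeat $\lceil4\log(8k)/(\beta\gamma)\rceil$ times:
$$\nu\leftarrow\nu+\frac{\beta D}2\,\mathrm{Direction}\Big(\frac{x_1-\nu}D,\dots,\frac{x_k-\nu}D\Big),\qquad D\leftarrow\Big(1-\frac{\beta\gamma}4\Big)D.$$
3. Return $\nu$.

If $F$ is $L$-strongly convex with $M$-Lipschitz gradient, the server updates
$$\theta_t=\mathrm{Proj}_\Theta\Big(\theta_{t-1}-\frac L{M^2}\,\mathcal A(x_1,\dots,x_k)\Big).\tag{1}$$

### 2.2 Summary of Convergence Results

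**Theorem 1 (Informal).** *Suppose the sample gradients are sub-exponential, $q\le(\frac12-2\gamma)k$, and $N/k\gtrsim d\log N$. With probability at least $1-6e^{-\gamma k/10}$, under every attack, the iterates (1) converge geometrically to within*
$$O\Big(\sqrt{d/N}+(d\log 2k)^{1/4}\sqrt{k/N}\Big)$$
*of $\theta^*$. Each round takes $O(md+kd\log^32k)$ time at the server.*

**Remark 1.** Taking $k$ proportional to $q\ge2$ gives the bounds in the abstract. As in [CSX17], $O(\log N)$ rounds suffice, and the machines compute only ordinary gradients. The aggregation rule needs no estimate of the noise level.

## 3 Convergence Results and Analysis

Call $Y$ *$K$-sub-exponential* if $\mathbb Ee^{tY}\le e^{K^2t^2/2}$ for $|t|\le1/K$. We use the following version of the assumptions of [CSX17].

**Assumption 1.** On $\Theta$, the function $F$ is $L$-strongly convex, and $\nabla F=\mathbb E\nabla f(X,\cdot)$ is $M$-Lipschitz. Moreover, $\theta^*\in\Theta$ and $\nabla F(\theta^*)=0$.

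**Assumption 2.** For every unit vector $v$ and every $\theta\in\Theta\setminus\{\theta^*\}$, both
$$\langle\nabla f(X,\theta^*),v\rangle\quad\text{and}\quad\frac{\langle\nabla f(X,\theta)-\nabla f(X,\theta^*)-\nabla F(\theta),v\rangle}{\|\theta-\theta^*\|}$$
are $K$-sub-exponential.

**Assumption 3.** The radius of $\Theta$ is at most $N^K$. With probability at least $1-\gamma/100$, the average of $N/k$ sample gradients is $N^K$-Lipschitz on $\Theta$.

Constants in this section depend only on $L,M,K,\gamma$. Assume $N\ge2$ and write
$$n=\frac Nk,\qquad\Delta=\sqrt{\frac dN}+(d\log2k)^{1/4}\sqrt{\frac kN},\qquad\delta=\sqrt{\frac{d\log N}n}.$$
Define the *good event* $\mathcal E$ as follows: for every $\theta\in\Theta$, at least $(1-\gamma)k$ of the uncorrupted batch gradients at $\theta$ form a $(\nabla F(\theta),\,C_0(\Delta+\delta\|\theta-\theta^*\|))$-regular set. We first prove convergence on $\mathcal E$ and then bound its probability.

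### 3.1 Convergence on the Good Event

**Lemma 2.** *Algorithm 1 uses $O(k\ell^2)$ vector operations and returns a vector of norm at most $1$. Suppose its input has a $(u,\sigma)$-regular set $H$ with*
$$|H|\ge(\tfrac12+\gamma)k,\qquad1-\beta\le\|u\|\le1,\qquad\sigma^2\le\beta^5/64.$$
*Then $\langle Z/k,u\rangle\ge\gamma$.*

*Proof.* In step 2 we have $\|\bar y\|\ge1-4\beta$ and $|S|\ge\beta k$, so Lemma 1 applies. Every deleted index costs $O(\ell^2)$ operations and adds at most $1$ to $\|Z\|$. This proves the first sentence.

Call $i$ *good* if $i\in H$ and $\langle y_i-u,u\rangle\ge-\beta/2$. By (R1), at most $4k\sigma^2/\beta^2\le\beta k$ members of $H$ are not good. By (R2), any good $i,j$ satisfy
$$\langle y_i,y_j\rangle\ge(1-\beta)^2-\beta-\sigma^2\ge1-4\beta.$$
Hence each execution of step 1 deletes an index that is not good.

Define the *surplus* of a set as its number of good indices minus its number of other indices. The surplus of $[k]$ is at least $(2\gamma-2\beta)k$. Fewer than $\beta k$ indices survive, so the deleted indices have surplus at least $(2\gamma-3\beta)k$.

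Let $W_+$ be the total size of the peeled sets for which $\langle u,z\rangle>\lambda$, and let $W_-$ be the total size of the other peeled sets. A set deleted in step 1 has surplus at most $0$. By Lemma 1, a set $P$ counted in $W_-$ has surplus at most $(2\beta-1)|P|$. Therefore $W_+-W_-\ge(2\gamma-5\beta)k$, and
$$\langle Z,u\rangle\ge(1-5\beta)W_+-W_-\ge(2\gamma-10\beta)k=\gamma k.\qquad\square$$

We state the next lemma for a general direction routine, since Appendix B uses a different one.

**Lemma 3.** *Let $0<\beta\le\gamma<1/2$. Suppose $H$ satisfies (R1), $|H|\ge(\frac12+\gamma)k$, and $D_*\ge2\sigma/\sqrt\gamma$. Suppose the direction routine always returns a vector $z$ with $\|z\|\le1$. Suppose also that $\langle z,u\rangle\ge\gamma$ whenever $D\ge D_*$ and $u=(\mu-\nu)/D$ has norm in $[1-\beta,1]$. Then Algorithm 2 returns a point within $(1+2/\gamma)D_*$ of $\mu$.*

*Proof.* Let $\nu_t,D_t$ be the values after $t$ repetitions.

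By (R1), members of $H$ lie within $\sqrt k\sigma$ of $\mu$. So for a list with a strict $H$-majority, the median distance from any point differs from that point's distance to $\mu$ by at most $\sqrt k\sigma$. One half of such a list again has a strict $H$-majority. Induction gives $\|\nu_0-\mu\|\le(2\lceil\log_2k\rceil+1)\sqrt k\sigma$, and hence $D_0\le8k\sigma$.

At least $\gamma k$ members of $H$ lie within $D_0/2$ of $\nu_0$. By (R1), for one of them the component of $\xi_i$ along $\mu-\nu_0$ has size at most $\sigma/\sqrt\gamma$. Thus
$$\|\nu_0-\mu\|\le D_0/2+\sigma/\sqrt\gamma\le\max\{D_0,D_*\}.$$

Suppose $D_t\ge D_*$ and $\|\nu_t-\mu\|\le D_t$. If $\|u\|<1-\beta$, then $\|u-\beta z/2\|\le1-\beta/2$. Otherwise,
$$\|u-\beta z/2\|^2\le1-\beta\gamma+\beta^2/4\le(1-\beta\gamma/4)^2.$$
In both cases $\|\nu_{t+1}-\mu\|\le D_{t+1}$.

Since $D_0\le8kD_*$, there is a first $t$ with $D_t\le D_*$, and at that time $\|\nu_t-\mu\|\le D_*$. The remaining steps have total length at most $\frac\beta2D_*\cdot\frac4{\beta\gamma}=2D_*/\gamma$. $\square$

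Computing the champion takes $O(k\ell)$ vector operations. Taking $D_*=8\sigma/\beta^{5/2}$ in Lemmas 2 and 3 gives the following.

**Proposition 1.** *The rule $\mathcal A$ uses $O_\gamma(k\ell^3)$ vector operations. If its input has a $(\mu,\sigma)$-regular set of size at least $(\frac12+\gamma)k$, then $\|\mathcal A(x_1,\dots,x_k)-\mu\|\le C_\gamma\sigma$.*

**Lemma 4.** *Suppose Assumption 1 holds, $q\le(\frac12-2\gamma)k$, and $\delta$ is below a small enough constant. On $\mathcal E$, under every attack,*
$$\|\theta_t-\theta^*\|\le\Big(1-\frac{L^2}{4M^2}\Big)^t\|\theta_0-\theta^*\|+C\Delta\qquad\text{for all }t.\tag{2}$$

*Proof.* Put $r_t=\|\theta_t-\theta^*\|$. Removing the corrupted batches from the regular set leaves a regular set of size at least $(\frac12+\gamma)k$. By Proposition 1, the aggregate is within $C(\Delta+\delta r_t)$ of $\nabla F(\theta_t)$.

Since $\langle\nabla F(\theta_t),\theta_t-\theta^*\rangle\ge Lr_t^2$ and $\|\nabla F(\theta_t)\|\le Mr_t$, an exact gradient step multiplies $r_t$ by at most $\sqrt{1-L^2/M^2}$. Projection does not increase the distance to $\theta^*$. Hence
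$$r_{t+1}\le\Big(1-\frac{L^2}{2M^2}+C\delta\Big)r_t+C\Delta,$$
and (2) follows. $\square$

### 3.2 Probability of the Good Event

The attacker can steer $\theta$ so that some honest pairs violate (R2). We show that, at every $\theta$, removing a few batches eliminates all such pairs.

**Lemma 5.** *Suppose Assumptions 1–3 hold and $n\ge C_1d\log N$. If $C_0$ and $C_1$ are large enough, then $\mathbb P(\mathcal E)\ge1-6e^{-\gamma k/10}$.*

*Proof.* Write the error of the $i$-th batch gradient as $Z_i(\theta)=\zeta_i+h_i(\theta)$, where $\zeta_i=Z_i(\theta^*)$. By Chernoff's bound, an average $\bar Y$ of $n$ independent $K$-sub-exponential variables satisfies
$$\mathbb P\big(|\bar Y|>K\sqrt{2s/n}\big)\le2e^{-s},\qquad0\le s\le n/2.\tag{3}$$
Let $\mathcal N$ be an $N^{-K-2}$-net of $\Theta$ with $\log|\mathcal N|+\log(ek)\le\Lambda:=Cd\log N$. Put
$$j=\lceil\gamma k/10\rceil,\qquad R=C\sqrt{d/n},\qquad s=\log(2ek^2),\qquad r=\|\theta-\theta^*\|.$$
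We claim that each statement below fails with probability at most $e^{-j}$.

- (a) Fewer than $j$ batch gradients fail to be $N^K$-Lipschitz.
- (b) Fewer than $j$ batches have $\|\zeta_i\|>R$.
- (c) For every $\theta\in\mathcal N$, fewer than $j$ batches have $\|h_i(\theta)\|>C\delta r$.
- (d) For every unit $z$, $\sum_{i:\|\zeta_i\|\le R}\langle\zeta_i,z\rangle^2\le C(d+k)/n$.
- (e) There are no $j$ disjoint ordered pairs $i\ne i'$ with $\|\zeta_i\|\le R$ and $|\langle\zeta_i,\zeta_{i'}\rangle|>RK\sqrt{2s/n}$.
- (f) For every $\theta\in\mathcal N$, there are no $j$ disjoint ordered pairs $i\ne i'$ with $\|\zeta_i\|\le R$ and $|\langle\zeta_i,h_{i'}(\theta)\rangle|>RKr\sqrt{2(s+\Lambda/j)/n}$.

In (a) and (b), a given batch is exceptional with probability at most $\gamma/100$. For (b), this follows from (3) and a $\frac12$-net of the sphere of size $5^d$. The claim follows from $\binom kj(\gamma/100)^j\le e^{-j}$.

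In (c), the same argument bounds the probability for one batch and one $\theta$ by $e^{-\Lambda}$. The union bound gives $|\mathcal N|(ke^{-\Lambda})^j\le e^{-j}$.

For (d), we may assume $R\le K$. Then (3) controls the entire tail of $Y_i=\langle\zeta_i,z\rangle\mathbf 1\{\|\zeta_i\|\le R\}$, so $\mathbb E\exp(nY_i^2/(4K^2))\le3$. Apply Markov's inequality to the product over $i$, and take a union bound over the net of the sphere.

For (e) and (f), condition on batch $i$ and apply (3) to batch $i'$. Disjoint pairs are independent. The failure probabilities are thus at most $(2k^2e^{-s})^j$ and $|\mathcal N|(2k^2e^{-s-\Lambda/j})^j$. Both are at most $e^{-j}$.

Now assume (a)–(f) and fix $\theta\in\mathcal N$. Remove the exceptional batches in (a)–(c). Also remove a maximal disjoint family of exceptional pairs for each of (e) and (f). This removes at most $7(j-1)<\gamma k$ batches and leaves no exceptional pair. The remaining batches satisfy
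$$\frac1k\sum_i\langle Z_i(\theta),z\rangle^2\le C\Big(\frac{d+k}N+\delta^2r^2\Big)$$
and, for $i\ne i'$,
$$|\langle Z_i(\theta),Z_{i'}(\theta)\rangle|\le C\Big(\frac{\sqrt{d\log2k}}n+r\,\frac{\sqrt{d\log2k+d\Lambda/k}}n+\delta^2r^2\Big).$$
The middle term is at most $Cr\delta\sqrt{(k+d)/N}\le Cr\delta\Delta$. So both right-hand sides are at most $C(\Delta+\delta r)^2$.

Passing from a net point to a nearby point of $\Theta$ changes $r$ and each remaining $Z_i$ by $O(N^{-2})$. Since $\|Z_i\|\le R+C\delta r$ and $\Delta\ge N^{-1/2}$, both bounds persist with a larger constant. $\square$

### 3.3 Main Theorem

Proposition 1 and Lemmas 4 and 5 give the formal version of Theorem 1.

**Theorem 2.** *Suppose Assumptions 1–3 hold, $k$ divides $m$, $q\le(\frac12-2\gamma)k$, and $N/k\ge Cd\log N$. With probability at least $1-6e^{-\gamma k/10}$ over the data, the iterates (1) satisfy (2) simultaneously for all attacks. The server is deterministic and performs $O(md+kd\log^32k)$ arithmetic operations per round.*

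## 4 Application to Gaussian Mean Estimation

Let $f(x,\theta)=\frac12\|\theta-x\|^2$ and $X\sim N(\theta^*,I_d)$. An honest machine reports $\theta$ minus its local mean. We show that the fourth root is unavoidable even here.

A *vector server* starts with at most $d/2$ auxiliary vectors, which may depend on its random bits. It handles these vectors and the reports through vector operations, and it broadcasts and outputs stored vectors. Its decisions are arbitrary Borel functions of its random bits and the inner products computed so far. Only inner products are counted. Rounds, linear combinations and scalar computation are free. Define
$$\mathsf R(Q)=\sqrt{\frac dN}+\sqrt{\frac mN}\Big(\frac{md}Q\Big)^{1/4}.$$

**Theorem 3.** *For every $\epsilon\in(0,1/2)$ there are $c,C_2>0$ with the following property. Let $q\ge\epsilon m$, $m\ge C_2$, $d\ge C_2m$ and $Q\ge m$. For every vector server that computes at most $Q$ inner products in total, there is a $\theta^*$ such that, with probability at least $0.9$, some attack forces error at least $c\,\mathsf R(Q)$. The attack only replaces the local means of at most $q$ machines, once, before the first round.*

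**Theorem 4.** *Let $q\le m/1000$, $d\ge m\ge2$ and $Q\ge Cm\log^4m$, where $C$ is a large absolute constant. There is a deterministic vector server that uses at most $Q$ vector operations and, with probability at least $0.99$, has error $O(\mathsf R(Q)\log^2m)$ under every attack.*

Theorem 4 is proved in Appendix B. To prove Theorem 3, we show that a randomly planted bias fools the server with probability at least $e^{-\epsilon^2m/8}$. An informed attacker can turn this rare event into a typical one.

*Proof of Theorem 3.* Rescale so that the local means have covariance $I$. Constants $C$ below depend only on $\epsilon$.

If $Q>m^3/d$, the first term of $\mathsf R(Q)$ dominates and no attack is needed. Under the prior $N(0,I/m)$, the posterior is Gaussian with covariance $I/(2m)$. So any estimator has error at least $\frac12\sqrt{d/m}$ with probability at least $\mathbb P(\chi_d^2\ge d/2)\ge0.9$.

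Assume from now on that $Q\le m^3/d$, and set $\rho=c_1(md/Q)^{1/4}$. We choose $c_1$ small and then $C_2$ large. In particular, $\rho\ge1$ and $Q+1\le m(m+1)/2$.

*Step 1: reduction to the Gram matrix.* Draw $\theta^*$ uniformly from the sphere of radius $2\rho$. Let $W$ be the span of the auxiliary vectors, and let $\mu$ be the projection of $\theta^*$ onto $W^\perp$. With probability at least $0.99$, we have $\rho\le\|\mu\|\le2\rho$. Condition on the random bits, on such a $\theta^*$, and on the $W$-components of the local means. The attacker leaves these components unchanged.

Let $x_1,\dots,x_m$ be the $W^\perp$-components of the local means after the attack, and let $G$ be their Gram matrix. Every inner product computed by the server is an affine function of $G$. After adding a trace measurement and applying Gram–Schmidt, we may assume that the server measures $G$ against $Q+1$ adaptively chosen, Frobenius-orthonormal symmetric matrices. Their span $V(G)$ contains $I$.

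The $W^\perp$-component of the output is $\sum_iw_ix_i$, where $w=w(G)$ depends only on the measured values. Define
$$\mathcal F=\Big\{(x_1,\dots,x_m):\Big\|\sum_iw_ix_i-\mu\Big\|\ge\rho/2\Big\}.$$

*Step 2: a planted bias.* Write the true components as $\mu+\zeta_i$, and consider $x_i=a_i\mu+\zeta_i$. Here the $a_i$ are independent, equal to $1-4/\epsilon$ with probability $\epsilon/4$ and to $1$ otherwise. Thus $\mathbb Ea_i=0$.

Put $g_i=\langle x_i,\mu\rangle/\|\mu\|$. Then $G=A+gg^\top$, where $A$ is independent of $g$ and is Wishart with $p=\dim W^\perp-1\in[d/3,d]$ degrees of freedom. Its density on positive definite matrices is
$$\varphi(A)\propto(\det A)^{(p-m-1)/2}e^{-\operatorname{tr}A/2}.$$
Moreover,
$$\Big\|\sum_iw_ix_i-\mu\Big\|^2=w^\top Aw+\big(\langle w,g\rangle-\|\mu\|\big)^2.\tag{4}$$
Hence membership in $\mathcal F$ depends only on $(A,g)$. The $g_i$ are i.i.d. and centered, with $\mathbb Eg_i^4\le C\rho^4$. So every fixed symmetric $B$ satisfies
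$$\mathbb E(g^\top Bg)^2\le C\rho^4\big((\operatorname{tr}B)^2+\|B\|_F^2\big).\tag{5}$$

*Step 3: hiding the bias.* Run the measurements on $A$ alone. From now on write $V=V(A)$ and $w=w(A)$, both of which are independent of $g$. With $\Pi$ denoting orthogonal projection, define
$$E=\Pi_V(gg^\top),\qquad T_g(A)=A-E.$$
The matrix $T_g(A)+gg^\top=A+\Pi_{V^\perp}(gg^\top)$ produces the same measured values as $A$, and therefore the same $w$.

For fixed $g$, the map $T_g$ is a bijection that preserves Lebesgue measure. To see this, complete the measurement matrices to an orthonormal basis, in a way that depends only on the measured values $y$. Let $y'$ be the remaining coordinates of $A$. The bijection $A\mapsto(y,y')$ preserves the norm. It also preserves standard Gaussian measure, because adaptive orthonormal measurements of a standard Gaussian are independent standard Gaussians. Hence it preserves Lebesgue measure. In these coordinates, $A\mapsto T_g(A)+gg^\top$ is a shear $(y,y')\mapsto(y,y'+\psi(y))$.

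*Step 4: the cost of hiding.* Let
$$\Gamma=\nabla\log\varphi(A)=\tfrac{p-m-1}2A^{-1}-\tfrac12I.$$
For a unit vector $z$, the variable $1/(z^\top A^{-1}z)$ has law $\chi^2_{p-m+1}$ [Mui82, Theorem 3.2.12]. So $z^\top\Gamma z$ has mean zero and variance $1/(2(p-m-3))\le1/p$. By polarization, every entry of $\Gamma$ has second moment at most $1/p$. Thus $\mathbb E(\operatorname{tr}\Gamma)^2$ and $\mathbb E\|\Gamma\|_F^2$ are both at most $m^2/p$.

We apply (5) conditionally on $A$, in two ways. First, sum it over an orthonormal basis of $V$, whose squared traces add up to $m$. This gives $\mathbb E\|E\|_F^2\le C\rho^4Q$. Second, $\langle\Gamma,E\rangle=g^\top(\Pi_V\Gamma)g$, and $\operatorname{tr}\Pi_V\Gamma=\operatorname{tr}\Gamma$ because $I\in V$. This gives $\mathbb E\langle\Gamma,E\rangle^2\le C\rho^4m^2/d$.

Note that $\rho^4Q=c_1^4md$ and $\rho^2\le c_1^2\sqrt d$. By Markov's inequality and the Gaussian singular value bound [Ver10, Corollary 5.35], the following hold together with probability at least $1/2$:
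$$A\succeq\tfrac p2I,\qquad\|E\|_F^2\le Cc_1^4md,\qquad|\langle\Gamma,E\rangle|\le Cc_1^2m,\qquad|\langle w,g\rangle|\le C\rho\|w\|.\tag{6}$$

On this event $\|E\|_F\le p/4$, so $A-E\succeq\frac p4I$. We claim that $(A-E,g)\in\mathcal F$. If $\|w\|\ge\rho/\sqrt p$, the first term of (4) is at least $\rho^2/4$. Otherwise $|\langle w,g\rangle|\le Cc_1^2\le\rho/2$, and the second term is at least $\rho^2/4$.

The matrix $A^{-1/2}EA^{-1/2}$ has Frobenius norm at most $2\|E\|_F/p\le1/2$. Applying $\log(1-t)\ge-t-t^2$ to its eigenvalues gives
$$\log\frac{\varphi(A-E)}{\varphi(A)}\ge-\langle\Gamma,E\rangle-\frac{2\|E\|_F^2}p\ge-Cc_1^2m.$$
Changing variables by $T_g$, we conclude that
$$\mathbb P(x\in\mathcal F)\ge\mathbb E\Big[\mathbf 1_{(6)}\frac{\varphi(T_gA)}{\varphi(A)}\Big]\ge\tfrac12e^{-Cc_1^2m}\ge e^{-\epsilon^2m/8}.$$

*Step 5: amplification.* Let $\phi(x)$ be the least number of the independent vectors $x_i$ that must be replaced to reach $\mathcal F$. Replacing one $x_i$ changes $\phi$ by at most $1$. By the bounded differences inequality, each one-sided deviation of size $t$ from $\mathbb E\phi$ has probability at most $e^{-2t^2/m}$.

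Since $\mathbb P(\phi=0)\ge e^{-\epsilon^2m/8}$, we get $\mathbb E\phi\le\epsilon m/4$. It follows that $\mathbb P(\phi>\epsilon m/2)\le e^{-\epsilon^2m/8}$. The same bound applies to the event that more than $\epsilon m/2$ of the $a_i$ differ from $1$.

With probability at least $1-2e^{-\epsilon^2m/8}$, the true local means can therefore be moved into $\mathcal F$ by at most $\epsilon m\le q$ replacements. Averaging over the conditioning yields a fixed $\theta^*$ with the stated property. $\square$

**Remark 2.** For $Q=\tilde O(m)$, Theorem 3 matches the rate of Theorem 2 up to logarithmic factors. It also shows that no choice of public seed can preserve the guarantee of a fast randomized filter built from vector operations once $m$ is polynomially larger than $\sqrt d$ (with $m\le d/C_2$).

## 5 Related Work

The model, the batching step and the use of a net over $\Theta$ come from [CSX17]. Sharper statistical rates were obtained in [YCRB18, SX19, ZWP+23]. When $q/m$ is below about $d^{-1/2}$, the coordinate-wise bounds of [YCRB18] can be as good as ours or better. Our improvement concerns larger fractions of faults.

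The closest work on computational limits is by Choudhary, Kolluri and Saxena [CKS24]. They attack filters that save time by splitting the coordinates into chunks. For a class of inputs, they also reduce the search for a direction of maximum variance to robust aggregation. A later fast aggregator [LKSC25] is again randomized. Theorem 3 is unconditional within its model and identifies knowledge of the random bits as the obstruction. Adversaries with this knowledge have also been studied for streaming algorithms [ABJ+22].

Our proofs draw on several known ideas.

- Discarding contradictory pairs goes back to the Boyer–Moore majority vote [BM91]. Locating a disagreement by bisection is standard in refereed computation [CRR11].
- Lemma 1 combines filtering [DKK+16] with dyadic search for heavy entries [CM05].
- Refining a mean estimate along approximate directions appears in [CDG19, CFB19].
- Regularity of small Gram submatrices is used for robust mean testing in [CHL+23].
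- Step 5 is the concentration argument for poisoning from [MDM19]. Likelihood-ratio bounds for adaptive queries to spiked matrices appear in [SER18].

## 6 Discussion

A server with no secrets can attain the fault-free rate in nearly linear time against roughly $\sqrt d$ Byzantine machines. Beyond that number it pays a factor $d^{1/4}$ in the fault term, where the geometric median of means pays $d^{1/2}$. Several questions remain.

- Theorem 3 does not cover servers that access individual coordinates. Extending it to all arithmetic algorithms would imply a superquadratic lower bound for matrix multiplication.
- The lower bound assumes $d\ge C_2m$ and a constant fraction of faults. We do not know the exact trade-off outside this range.
- The attack is existential. Cryptographic hashing might restore the optimal rate against an efficient attacker.
- Our constants are large, and we make no claim about practical performance.

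## Appendix A: Proof of Lemma 1

For a tree node $I$, let $c(I)=\sum_{i\in I\cap S}(\langle y_i,z\rangle-\lambda)$. Evaluating it takes one inner product. Place mass $B=\eta k$ at the root. Each node with positive mass divides it among its children in proportion to the positive parts of their $c$-values. By induction, the mass of $I$ is at most $\max\{c(I),0\}$.

Let $w_0$ be the power of two in $[2k,4k)$. For $w=1,2,4,\dots,w_0$, let $P_w$ be the set of leaves with mass at least $B/w$. Each level of the tree has at most $w$ nodes that heavy, so a top-down search finds $P_w$ in $O(w\ell)$ operations.

The leaves outside $P_{w_0}$ have total mass at most $B/2$. A leaf that first appears in $P_w$ has mass at most $2B/w$. Hence $\sum_w|P_w|/w\ge1/4$. Let $s=1+\log_2w_0$ be the number of scales. Then some $w$ satisfies
$$\frac{|P_w|}w\ge\frac1{16}\Big(\frac1s+\frac w{w_0}\Big),$$
because the right-hand sides sum to less than $1/4$.

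Try the scales in increasing order and return the first such $P=P_w$. Since $w\le16s|P|$, the total cost is $O(|P|\ell^2)$. Since $w^2\le16w_0|P|\le64k|P|$, every member of $P$ has $c$-value at least $B/w\ge\frac\eta8\sqrt{k/|P|}$.

Finally, if $\langle u,z\rangle\le\lambda$, then (R1) gives $|P\cap H|\cdot\eta^2k/(64|P|)\le k\sigma^2$. $\square$

## Appendix B: Proof of Theorem 4

We replace contradictory pairs by contradictory blocks. Fix an integer $1\le b\le k/2$, and replace (R2) by
$$\big\|(\langle\xi_i,\xi_j\rangle)_{i\in I,j\in J}\big\|_{\rm op}\le b\sigma^2\quad\text{for all disjoint }I,J\subset H\text{ with }|I|,|J|\le b.\tag{R3}$$
Put $\beta=1/(1000\ell)$, $\tau=10\beta b$ and $E_{ij}=\langle y_i,y_j\rangle-1$.

**The direction routine.** Form $p=\lfloor k/(2b)\rfloor$ disjoint groups of $b$ indices, so that $k/4\le pb\le k/2$. Their union is a pool $U$, and the other indices form a pool $S$. Each group has a list, initially empty. Each index has a charge, initially zero. A deleted index leaves its pool, group or list permanently.

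Start with $Z=0$. While fewer than $k/10$ indices have been deleted, do one of the following.

1. If the mean of $U$ or $S$ has norm at least $1/2$, let $z$ be its direction. Apply Lemma 1 to that pool with $\lambda=1/4$ and $\eta=1/30$. Delete $P$ and add $|P|z$ to $Z$.
2. Otherwise, find a group $I$ and an index $j\in S$ with $\sum_{i\in I}E_{ij}\le-b/3$. Let $J$ be the list of $I$.
   - If $\|E_{I\times(J\cup\{j\})}\|_{\rm op}\le\tau$, move $j$ from $S$ to $J$.
   - If not, take a top pair of unit singular vectors of this matrix. Raise the charge of each of its indices at a rate equal to the square of that index's coordinate, until some charge reaches $1$. Delete the indices with charge $1$.

Return $Z/k$.

**The lists stay short.** Let $j_1,\dots,j_s$ be a current list, in order of insertion. Let $I^t$ be its group at the time when $j_t$ was inserted. Then
$$\sum_{t\le s}\sum_{i\in I^t}E_{ij_t}\le-sb/3.$$
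Groups only shrink, so each $i$ lies in $I^t$ for an initial segment of values of $t$. Split that segment into dyadic intervals, at most one of each length. For a dyadic interval $T$, let $I_T$ be the set of indices whose segment uses $T$.

The rectangle $I_T\times\{j_t:t\in T\}$ lies inside the matrix accepted when its last column was inserted. Its sum therefore has absolute value at most $\tau\sqrt{|I_T||T|}$. For intervals of a given length, the sets $I_T$ are disjoint. Cauchy–Schwarz gives $sb/3\le\ell\tau\sqrt{bs}$, so $s\le b/1000$. In particular, every matrix examined has at most $b$ rows and $b$ columns.

**Feasibility and cost.** Throughout the loop, $|U|\ge0.6pb\ge0.15k$ and $|S|\ge0.15k$. Hence Lemma 1 applies in step 1. In step 2, with $\bar y_S$ the mean over $S$,
$$\sum_{i\in U}(\langle y_i,\bar y_S\rangle-1)\le-\tfrac34|U|\le-pb/3.$$
Bisection over the groups, and then over $S$, finds $I$ and $j$.

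Only one new column of $E$ is needed, so step 2 takes $O(b+\ell)$ vector operations. (The singular vectors are scalar computation.) Each execution either deletes an index or moves one to a list, so there are at most $2k$ executions. The routine thus uses $O(k(b+\ell^2))$ vector operations.

**Correctness.** Suppose $|H|\ge0.999k$ and $1-\beta\le\|u\|\le1$. Suppose the vectors $\xi_i=y_i-u$ satisfy (R1) and (R3) with $\sigma\le\beta/100$. Call $i\in H$ *good* if $|\langle\xi_i,u\rangle|\le\beta$. By (R1), at most $k/500$ indices of $[k]$ are not good. A block of $E$ on good indices has norm at most $b\sigma^2+4\beta b\le\tau/2$.

Consider a charging step, with top singular value $\Lambda>\tau$. Let $a$ and $a'$ be the norms of the two singular vectors restricted to the indices that are not good. Then $\Lambda\le\tau/2+\Lambda(a+a')$, so $a^2+a'^2\ge1/8$. These indices therefore receive at least $1/16$ of all charge. Each receives at most $1$, so step 2 deletes at most $16k/500$ indices in total.

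Define $W_\pm$ as in Lemma 2. By Lemma 1, at least half of each set counted in $W_-$ lies outside $H$. Hence $W_-\le k/500$ and $W_+\ge k/10-17k/500$. It follows that
$$\langle Z,u\rangle\ge W_+/4-W_-\ge k/100.$$
Lemma 3 now applies with $\gamma=1/100$ and $D_*=100\sigma/\beta$. With this routine, Algorithm 2 has error $O(\ell\sigma)$ and uses $O(k\ell^2(b+\ell^2))$ vector operations.

**Gaussian data.** One round at $\theta=0$ collects the local means. Take $k=m$, and rescale so that their errors $\xi_i$ are standard Gaussian. By [Ver10, Corollary 5.35], condition (R1) holds with $m\sigma^2=C(d+m)$, with probability at least $0.995$.

For disjoint $I,J$ and fixed unit coefficient vectors, the bilinear form in (R3) is the inner product of two independent standard Gaussian vectors. By Bernstein's inequality, it exceeds $C(\sqrt{dt}+t)$ with probability at most $e^{-t}$. Take $t=Cb\ell$, and use a union bound over $I$, $J$ and $\frac14$-nets of the two spheres. With probability at least $0.99$, both (R1) and (R3) then hold for all the uncorrupted means, with
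$$\sigma^2\le C\big(d/m+\sqrt{d\ell/b}+\ell\big).$$
Both conditions pass to the honest subset. Choose $b$ of order $\min\{m,\,Q/(m\ell^2)\}$, small enough that the cost is at most $Q$. Since $d\ge m$, the error is
$$O\Big(\ell^2\big(\sqrt{d/m}+(md/Q)^{1/4}\big)\Big).$$
Undoing the scaling proves the theorem. $\square$

## References

[ABJ+22] M. Ajtai et al. The white-box adversarial data stream model. PODS, 2022.

[BM91] R. Boyer and J S. Moore. MJRTY: a fast majority vote algorithm. In *Automated Reasoning*, 1991.

[CDG19] Y. Cheng, I. Diakonikolas and R. Ge. High-dimensional robust mean estimation in nearly-linear time. SODA, 2019.

[CFB19] Y. Cherapanamjeri, N. Flammarion and P. Bartlett. Fast mean estimation with sub-Gaussian rates. COLT, 2019.

[CHL+23] C. Canonne, S. Hopkins, J. Li, A. Liu and S. Narayanan. The full landscape of robust mean testing. FOCS, 2023.

[CKS24] S. Choudhary, A. Kolluri and P. Saxena. Attacking Byzantine robust aggregation in high dimensions. arXiv:2312.14461.

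[CM05] G. Cormode and S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. *J. Algorithms*, 2005.

[CRR11] R. Canetti, B. Riva and G. Rothblum. Practical delegation of computation using multiple servers. CCS, 2011.

[CSX17] Y. Chen, L. Su and J. Xu. Distributed statistical machine learning in adversarial settings: Byzantine gradient descent. arXiv:1705.05491.

[DHL19] Y. Dong, S. Hopkins and J. Li. Quantum entropy scoring for fast robust mean estimation and improved outlier detection. arXiv:1906.11366.

[DKK+16] I. Diakonikolas et al. Robust estimators in high dimensions without the computational intractability. FOCS, 2016.

[DL22] J. Depersin and G. Lecué. Robust subgaussian estimation of a mean vector in nearly linear time. arXiv:1906.03058.

[LKSC25] D. Z. Lee et al. A practical and secure Byzantine robust aggregator. arXiv:2506.23183.

[MDM19] S. Mahloujifar, D. Diochnos and M. Mahmoody. The curse of concentration in robust learning. AAAI, 2019.

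[Mui82] R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[SER18] M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.

[SX19] L. Su and J. Xu. Securing distributed gradient descent in high dimensional statistical learning. arXiv:1804.10140.

[Ver10] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

[YCRB18] D. Yin, Y. Chen, K. Ramchandran and P. Bartlett. Byzantine-robust distributed learning: towards optimal statistical rates. arXiv:1803.01498.

[ZWP+23] B. Zhu et al. Byzantine-robust federated learning with optimal statistical rates and privacy guarantees. arXiv:2205.11765.
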